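\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\gm}{\mathfrak{g}}
\newcommand{\hm}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of the proximal point method on arbitrary complete Riemannian manifolds: the exact condition on the stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stepsizes for which the proximal point method converges on every complete Riemannian manifold, for every convex function that has a minimizer. Let $t_k$ be the stepsizes and $T_k=t_1+\dots+t_k$. On Hadamard manifolds it is enough that $T_k\to+\infty$. We prove that on arbitrary manifolds exactly one further condition is needed, namely $\sum_k(t_k/T_k)^2<+\infty$. When it holds, as it does for bounded stepsizes, the whole sequence converges and the values decrease at the rate $O(1/T_k)$, with a constant independent of the manifold. No curvature bound, Kurdyka-\L ojasiewicz inequality or boundedness of the iterates is assumed. When it fails, as it does for $t_k=2^k$, there is no such uniform rate, and on a suitable complete surface the iterates escape to infinity.
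\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min_{x\in M} f(x),
\end{equation}
in which $M$ is a complete Riemannian manifold and $f:M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The solution set $S$ is assumed nonempty, and $f^*$ is the minimum value. Given $x^0\in M$ and stepsizes $t_k>0$, the proximal point method selects
\begin{equation}\label{prox}
x^{k}\in\argmin_{y\in M}\Big\{f(y)+\frac{1}{2t_k}d^2(y,x^{k-1})\Big\},\qquad k=1,2,\dots.
\end{equation}
Throughout the paper,
\[
T_k:=t_1+\dots+t_k,\qquad \alpha_k:=t_k/T_k .
\]

In Euclidean space $\{x^k\}$ converges to a solution as soon as $T_k\to+\infty$; see Rockafellar \cite{Roc} and Br\'ezis and Lions \cite{BL}. Large stepsizes do no harm there, and $t_k\to+\infty$ is the classical way to obtain superlinear convergence. Ferreira and Oliveira \cite{FO} proved the same convergence theorem on Hadamard manifolds. It was extended to monotone vector fields by Li et al.\ \cite{LLM} and to Hadamard spaces by Ba\v c\'ak \cite{Bac}. Positive curvature is allowed by Ohta and P\'alfia \cite{OP}, Esp\'inola and Nicolae \cite{EN} and Mart\'inez-Rubio et al.\ \cite{MRP}, under curvature bounds and in regions where geodesics are unique. These analyses of \eqref{prox} rely on comparison geometry, which shows that an exact step does not increase the distance to a solution.

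Bento, da Cruz Neto and Oliveira \cite[Problem 1]{BCO} asked whether the whole sequence still converges when $M$ is not Hadamard, and $f$ possibly not convex. They showed in \cite{BCO,BCO2} that it does, on any complete manifold, provided that $f$ satisfies the Kurdyka-\L ojasiewicz inequality and that the sequence is bounded. The convergence theorem of Li et al.\ \cite{LWWY} for the gradient method without curvature constraints likewise assumes an accumulation point. In \cite{FO}, however, boundedness is a conclusion. So the basic convex case of the question is not settled by these results.

\medskip
{\bf Problem 1.} {\it Does the theorem of Ferreira and Oliveira hold on every complete Riemannian manifold? If not, for which stepsizes does it hold?}
\medskip

There is a quantitative counterpart. G\"uler \cite{Gul} proved in Hilbert spaces, and Ba\v c\'ak \cite{Bac} in Hadamard spaces, that
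\begin{equation}\label{guler}
f(x^k)-f^*\le C\,\frac{d^2(x^0,S)}{T_k},\qquad k\ge1,
\end{equation}
with an absolute constant $C$.

\medskip
{\bf Problem 2.} {\it For which stepsizes does \eqref{guler} hold on every complete Riemannian manifold, with $C$ independent of $M$, $f$ and $x^0$?}
\medskip

We solve both problems, and they have the same answer (Theorem \ref{main}):

\medskip
{\it Suppose that $T_k\to+\infty$. The method \eqref{prox} converges to a solution for all $M$, $f$ and $x^0$ if and only if
\begin{equation}\label{RM}
\sum_{k=1}^{+\infty}\alpha_k^2<+\infty .
\end{equation}
The same condition is necessary and sufficient for \eqref{guler} to hold with a constant that depends only on the stepsizes.}
\medskip

Since $T_k\to+\infty$ is equivalent to $\sum\alpha_k=+\infty$, these are the conditions of Robbins and Monro \cite{RM}, imposed on the relative stepsizes of a deterministic method. Condition \eqref{RM} holds for all bounded stepsizes, for $t_k=k^p$, and for $t_k=\exp(k^p)$ with $p<1/2$. It fails for $t_k=\exp(\sqrt k)$ and for geometrically increasing stepsizes.

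Sufficiency comes from a three-point inequality for convex functions which is valid on every complete manifold. The closest earlier work is that of Muratori and Savar\'e \cite{MS}, who bound the distance between proximal iterates and the gradient flow without using curvature. For a fixed stepsize their bound grows like $\sqrt k$, so it does not give boundedness of the iterates. Necessity is the longer part. We place a small obstacle across each step on a Hadamard surface, so that the shortest path is deflected sideways while the objective function stays convex. The deflections can be made to add up to an infinite distance whenever \eqref{RM} fails.

Sections \ref{sec2} and \ref{sec3} collect what we need from Riemannian geometry and convex analysis. The three-point inequality is proved in Section \ref{sec4}. Section \ref{sec5} derives from it an abstract convergence theorem, which Section \ref{sec6} applies to the exact and inexact proximal methods. Section \ref{sec7} contains the divergent examples and the characterization.

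\section{Preliminaries on Riemannian geometry}\label{sec2}

For the following facts see do Carmo \cite{dC}. Manifolds are smooth, connected and finite dimensional, and $d$ is the Riemannian distance. On a complete manifold closed bounded sets are compact, and any two points are joined by a minimal geodesic. If $\exp_pv=y$ and $\|v\|=d(p,y)$, the first variation formula gives
\begin{equation}\label{firstvar}
d^2(\exp_p(sw),y)\le d^2(p,y)-2s\langle v,w\rangle+o(s),\qquad w\in T_pM .
\end{equation}
In coordinates, $(\Hess f)_{ij}=\partial_i\partial_jf-\sum_l\Gamma^l_{ij}\partial_lf$, where $\Gamma^l_{ij}$ are the Christoffel symbols. A Hadamard manifold is complete, simply connected and nonpositively curved. On such a manifold the distance to a point is a convex function.

We use the half-plane model $\mathbb H=\{(X,Y):Y>0\}$ of the hyperbolic plane, with metric $\hm=(dX^2+dY^2)/Y^2$. For $c\in\R$ and $\rho>0$, the formulas
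\begin{equation}\label{fermi}
X=c+\rho e^{-v}\tanh u,\qquad Y=\rho e^{-v}/\cosh u
\end{equation}
define global coordinates $(u,v)$ in which
\[
\hm=du^2+\cosh^2u\,dv^2,\qquad \sinh u=(X-c)/Y .
\]
We write $s_+=\max\{s,0\}$.

\section{Convex analysis on manifolds}\label{sec3}

A function $f:M\to\R\cup\{+\infty\}$ is \emph{convex} if its restriction to every geodesic is convex. For finite functions this is a local property, and it implies continuity.

\begin{definition}
Let $x\in\dom f$. The subdifferential $\partial f(x)$ is the set of $w\in T_xM$ such that $f(\exp_xv)\ge f(x)+\langle w,v\rangle$ for all $v\in T_xM$. The slope of $f$ at $x$ is
\[
|\partial f|(x):=\sup_{y\ne x}\frac{(f(x)-f(y))_+}{d(x,y)} .
\]
\end{definition}

Clearly $|\partial f|(x)\le\|w\|$ for every $w\in\partial f(x)$. Until the end of Section \ref{sec6}, $M$ and $f$ are as in \eqref{prob}. The first lemma is a version of Jensen's inequality at a Riemannian barycenter (compare Kendall \cite{Ken}). The term $\epsilon f$ keeps the barycenter in $\dom f$.

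\begin{lemma}\label{jensen}
Let $y_1,\dots,y_n\in\dom f$, $\mu_1,\dots,\mu_n\ge0$ and $\epsilon>0$. If $p$ minimizes $\sum_i\mu_id^2(\cdot,y_i)+\epsilon f$, then $\sum_i\mu_i(f(y_i)-f(p))\ge0$.
\end{lemma}

\begin{proof}
Choose $v_i\in T_pM$ with $\exp_pv_i=y_i$ and $\|v_i\|=d(p,y_i)$, and put $\bar v=\sum_i\mu_iv_i$. Compare $p$ with $\exp_p(sv_j)$ and let $s\downarrow0$. By \eqref{firstvar} and convexity,
\[
0\le-2\langle\bar v,v_j\rangle+\epsilon(f(y_j)-f(p)).
\]
Multiplying by $\mu_j$ and summing, we get $\epsilon\sum_j\mu_j(f(y_j)-f(p))\ge2\|\bar v\|^2$.
\end{proof}

The second lemma supplies the convex functions used in Section \ref{sec7}.

\begin{lemma}\label{families}
\begin{itemize}
\item[(i)] If $\Theta:\R^2\to[0,+\infty)$ is convex, then $\Theta(X,X^2+Y^2)/Y$ is convex on $\mathbb H$.
\item[(ii)] Let $m(r,X)>0$ be smooth on $\R^2$, with $m_r\ge0$ and $m_{rr}\ge0$. Let $\phi:\R\to\R$ be convex and vanish near $-\infty$. Then $A(r,X)=\int_{-\infty}^Xm(r,s)\phi'(s)\,ds$ is convex for the metric $dr^2+m^2dX^2$.
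\end{itemize}
\end{lemma}

\begin{proof}
(i) Along a unit speed geodesic the functions $1/Y$, $X/Y$ and $(X^2+Y^2)/Y$ solve $w''=w$. So the positive part of any linear combination of them is convex. The given function is a supremum of such positive parts.

(ii) By mollification we may assume that $\phi$ is smooth. The nonzero Christoffel symbols are $\Gamma^r_{XX}=-mm_r$, $\Gamma^X_{rX}=m_r/m$ and $\Gamma^X_{XX}=m_X/m$. Hence
\[
\Hess A=A_{rr}\,dr^2+(m\phi''+mm_rA_r)\,dX^2 .
\]
Since $\phi'\ge0$, both $A_r$ and $A_{rr}$ are nonnegative.
\end{proof}

\section{A three-point inequality on Riemannian manifolds}\label{sec4}

Let $\gamma:[0,1]\to M$ be the geodesic from $y$ to $z$ in a Hadamard manifold. Then
\[
\lambda(1-\lambda)d^2(y,z)\le(1-\lambda)d^2(x,y)+\lambda d^2(x,z)-d^2(x,\gamma(\lambda)).
\]
This inequality fails in the presence of positive curvature. We show that it becomes true on every complete manifold once $d(x,\gamma(\lambda))$ is replaced by the lower bound for it that a convex function provides.

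\begin{proposition}\label{three}
Let $x,y,z\in\dom f$, $\lambda\in[0,1]$ and $|\partial f|(x)\le G<+\infty$. Put $A=f(x)-(1-\lambda)f(y)-\lambda f(z)$. Then, for every $\tau\ge0$,
\begin{equation}\label{threeineq}
\lambda(1-\lambda)d^2(y,z)\le(1-\lambda)d^2(x,y)+\lambda d^2(x,z)-2\tau A+\tau^2G^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $q=(1-\lambda)d^2(\cdot,y)+\lambda d^2(\cdot,z)$. By the triangle inequality, $q\ge\lambda(1-\lambda)d^2(y,z)$ on $M$. This settles the case $A\le0$. Assume that $A>0$, so that $G>0$.

Fix $\epsilon>0$. For $s\ge0$ the function $q+s\,d^2(\cdot,x)+\epsilon f$ is lower semicontinuous and coercive. Let $\mu(s)$ be its minimum value, attained at $p_s$. Lemma \ref{jensen}, with the points $y,z,x$ and the weights $1-\lambda,\lambda,s$, gives $f(x)-f(p_s)\ge A/(1+s)$. Therefore $d(x,p_s)\ge A/(G(1+s))$. Using $p_s$ as a competitor for $\mu(s')$, we obtain
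\[
\mu(s)-\mu(s')\ge(s-s')\frac{A^2}{G^2(1+s)^2},\qquad 0\le s'<s .
\]
Summing over finer and finer partitions of $[0,s]$ yields $\mu(s)-\mu(0)\ge\frac{A^2}{G^2}\frac{s}{1+s}$. Now $\mu(s)\le q(x)+\epsilon f(x)$ and $\mu(0)\ge\lambda(1-\lambda)d^2(y,z)+\epsilon f^*$. Letting $s\to+\infty$ and then $\epsilon\to0$, we find
\[
q(x)-\lambda(1-\lambda)d^2(y,z)\ge A^2/G^2\ge2\tau A-\tau^2G^2 .\qedhere
\]
\end{proof}

\begin{remark}
In a metric space where $f$ generates a gradient flow in the sense of evolution variational inequalities, \eqref{threeineq} can also be deduced from the estimates of \cite[Theorem 3.5]{MS}, by evaluating $q$ at time $\tau$ on the trajectory issuing from $x$. The proof above does not need the flow.
\end{remark}

\section{An abstract convergence result}\label{sec5}

Let $t_k>0$ and $e_k\in[0,1/2)$. Let $\{x^k\}$ be a sequence with $x^k\in\dom f$ for $k\ge1$. Put
\[
g_k:=d(x^k,x^{k-1})/t_k,\qquad F_k:=f(x^k)-f^*,
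\]
and consider the following assumptions.
\begin{itemize}
\item[{\bf H1.}] $f(x^k)+(1-e_k)t_kg_k^2\le f(x^{k-1})$ for all $k\ge1$;
\item[{\bf H2.}] $|\partial f|(x^k)\le g_k$ for all $k\ge1$;
\item[{\bf H3.}] $T_k\to+\infty$, $\sum\alpha_k^2<+\infty$ and $\sum e_k<+\infty$.
\end{itemize}

\begin{theorem}\label{abstract}
Under {\bf H1}, {\bf H2} and {\bf H3}, the sequence $\{x^k\}$ converges to a point of $S$, and $F_k=O(1/T_k)$.
\end{theorem}

For $z\in S$ we use the quantity
\[
E_k(z):=d^2(x^k,z)+2T_kF_k+T_k^2g_k^2 .
\]
It is the discrete form of an expression familiar from the regularization estimates for gradient flows \cite{AGS,MS}. By {\bf H2} we have $F_k\le g_k\,d(x^k,z)$, and so
\begin{equation}\label{EF}
4T_kF_k\le E_k(z).
\end{equation}

\begin{lemma}\label{lyap}
Under {\bf H1} and {\bf H2}, for all $z\in S$ and $k\ge2$,
\[
(1-2e_k)(1-\alpha_k^2)\,E_k(z)\le E_{k-1}(z).
\]
\end{lemma}

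\begin{proof}
Write $\alpha=\alpha_k$ and $\Delta=F_{k-1}-F_k$. Apply Proposition \ref{three} with
\[
x=x^{k-1},\quad y=x^k,\quad \lambda=\alpha^2,\quad \tau=\alpha T_{k-1},\quad G=g_{k-1}.
\]
Then $A=\Delta+\alpha^2F_k$ and $d(x,y)=\alpha T_kg_k$. After division by $\alpha^2$ we get
\[
(1-\alpha^2)\big(d^2(x^k,z)-T_k^2g_k^2\big)+\frac{2T_{k-1}}{\alpha}(\Delta+\alpha^2F_k)\le d^2(x^{k-1},z)+T_{k-1}^2g_{k-1}^2 .
\]
Add $2T_{k-1}(F_k+\Delta)=2T_{k-1}F_{k-1}$ to both sides and use $T_{k-1}=(1-\alpha)T_k$. The result is
\[
(1-\alpha^2)\Big(d^2(x^k,z)+2T_kF_k+\frac{2T_k\Delta}{\alpha}-T_k^2g_k^2\Big)\le E_{k-1}(z).
\]
By {\bf H1}, $T_k\Delta/\alpha\ge(1-e_k)T_k^2g_k^2$, and the lemma follows.
\end{proof}

\subsubsection*{Proof of Theorem \ref{abstract}}
By {\bf H3}, the products $\pi_k=\prod_{j=2}^k(1-2e_j)(1-\alpha_j^2)$ have a positive limit. By Lemma \ref{lyap}, $\pi_kE_k(z)$ is nonincreasing. Hence $E_k(z)$ converges for every $z\in S$. In particular $\{x^k\}$ is bounded and $F_k=O(1/T_k)$. By lower semicontinuity, all accumulation points lie in $S$.

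Let $z$ and $z'$ be two accumulation points. The sequence
\[
d^2(x^k,z)-d^2(x^k,z')=E_k(z)-E_k(z')
\]
converges, and it has subsequences tending to $-d^2(z,z')$ and to $d^2(z,z')$. Thus $z=z'$. \qed

\section{The proximal method for convex functions on Riemannian manifolds}\label{sec6}

The subproblem in \eqref{prox} is lower semicontinuous and coercive, so it has a solution. There may be several, and any choice is allowed.

\begin{lemma}\label{proxH}
Every sequence generated by \eqref{prox} satisfies {\bf H1}, with $e_k=0$, and {\bf H2}.
\end{lemma}

\begin{proof}
Let $y\in\dom f$ and let $\gamma:[0,1]\to M$ be a minimal geodesic from $x^k$ to $y$. Comparing $x^k$ with $\gamma(s)$ in \eqref{prox} and using convexity, we have
\[
2t_ks\,(f(x^k)-f(y))\le d^2(\gamma(s),x^{k-1})-t_k^2g_k^2 .
\]
In general $d(\gamma(s),x^{k-1})\le t_kg_k+s\,d(x^k,y)$, and letting $s\downarrow0$ gives {\bf H2}. For $y=x^{k-1}$ this distance equals $(1-s)t_kg_k$, which gives {\bf H1}. If $x^{k-1}\notin\dom f$, then {\bf H1} is trivial.
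\end{proof}

\begin{theorem}\label{positive}
Let $\{x^k\}$ be generated by \eqref{prox} on any complete Riemannian manifold, and put $\Pi_k=\prod_{j=2}^k(1-\alpha_j^2)^{-1}$. For all $z\in S$ and $k\ge1$,
\begin{equation}\label{rates}
d^2(x^k,z)+T_k^2|\partial f|^2(x^k)\le5\,\Pi_k\,d^2(x^0,z),\qquad f(x^k)-f^*\le\frac{5\,\Pi_k\,d^2(x^0,S)}{4T_k}.
\end{equation}
If $T_k\to+\infty$, then $f(x^k)\to f^*$. If also \eqref{RM} holds, then $\sup_k\Pi_k<+\infty$ and $\{x^k\}$ converges to a point of $S$.
\end{theorem}

\begin{proof}
Comparing $x^1$ with $z$ in \eqref{prox} gives $2t_1F_1+d^2(x^1,x^0)\le d^2(x^0,z)$. Hence $d(x^1,z)\le2d(x^0,z)$ and $E_1(z)\le5d^2(x^0,z)$. Now \eqref{rates} follows from Lemmas \ref{proxH} and \ref{lyap} and from \eqref{EF}. Since $T_{j-1}=(1-\alpha_j)T_j$, we have
\[
\Pi_k/T_k=t_1^{-1}\prod_{j=2}^k(1+\alpha_j)^{-1}.
\]
This tends to zero when $T_k\to+\infty$, because then $\sum\alpha_j=+\infty$. The last assertion follows from Theorem \ref{abstract}.
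\end{proof}

\begin{remark}
For nonincreasing stepsizes $\alpha_k\le1/k$, so $\Pi_k\le2$ and \eqref{guler} holds with $C=5/2$. For bounded stepsizes, \eqref{RM} follows from $\sum t_k/T_k^2\le2/t_1$.
\end{remark}

The subproblems need not be solved exactly. For relative errors on Hadamard manifolds, see Louzeiro et al.\ \cite{LSV}.

\begin{theorem}
Assume that $T_k\to+\infty$ and that \eqref{RM} holds. Let $\varsigma_k\in[0,1/2]$ with $\sum\varsigma_k^2<+\infty$. Suppose that for each $k\ge1$ there are $w^k\in\partial f(x^k)$ and $v^k\in T_{x^k}M$ with
\[
\exp_{x^k}v^k=x^{k-1},\qquad\|v^k\|=d(x^k,x^{k-1}),\qquad\|t_kw^k-v^k\|\le\varsigma_kt_k\|w^k\| .
\]
Then $\{x^k\}$ converges to a point of $S$.
\end{theorem}

\begin{proof}
If $w^k=0$, then $v^k=0$, and we put $t'_k=t_k$. Otherwise put $t_k'=\|v^k\|/\|w^k\|\in[t_k/2,3t_k/2]$. In this case the angle between $v^k$ and $w^k$ is acute and its sine is at most $\varsigma_k$, so
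\[
f(x^{k-1})-f(x^k)\ge\langle w^k,v^k\rangle\ge(1-\varsigma_k^2)\,t_k'\|w^k\|^2 .
\]
Thus {\bf H1} and {\bf H2} hold for the stepsizes $t'_k$, with $g_k=\|w^k\|$ and $e_k=\varsigma_k^2$. The new relative stepsizes are at most $3\alpha_k$, so {\bf H3} holds as well, and Theorem \ref{abstract} applies.
\end{proof}

\section{Divergence of the proximal method on Riemannian surfaces}\label{sec7}

\begin{theorem}\label{negative}
Let $t_k>0$ be any stepsizes with $\sum\alpha_k^2=+\infty$.
\begin{itemize}
\item[(i)] There are a complete smooth metric on $\R^2$, a convex function $f:\R^2\to\R$ that has minimizers, and a point $x^0$, such that each subproblem in \eqref{prox} has a unique solution and $d(x^k,x^0)\to+\infty$.
\item[(ii)] For every $C>0$ there are a complete smooth metric on $\R^2$, a finite convex function with a unique minimizer, and a sequence generated by \eqref{prox} that violates \eqref{guler}.
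\end{itemize}
\end{theorem}

The iterates will move to the left in $\mathbb H$, almost horizontally. Near $x^k$ the function will be modeled on $\gamma_k(X-c_k)/Y$, whose gradient lines make $Y$ increase slightly. An obstacle in the middle of each step will make $Y$ decrease. For a sequence $\{a_k\}$ at our disposal, the total effects on $\log Y$ are at most of order $\sum a_k^2$ and at least of order $\sum\alpha_ka_k$, respectively. We make the first sum finite and the second infinite. Finally we change the metric away from the iterates so that the infimum of the function is attained.

\subsection{One obstacle}

Fix a smooth function $\theta\ge0$ with compact support in $(-1/5,1/5)$ and $\int\theta=1$. Put $C_1=\int\theta(1+\theta)$ and $B=2\sqrt{C_1}\ge2$. Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-B,B]$, with compact support in $(-B-1,B+1)$.

Let $u_0,\ell>0$ with $u_0+\ell\le1/2$, and let $0<\eps\le1/B$. In coordinates \eqref{fermi}, introduce the rescaled variables $(\sigma,\eta)$ by
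\[
u=u_0+\ell(\sigma+1/2),\qquad v=\eps\ell\eta,
\]
and the rectangles
\[
Q=\{|\sigma|\le1/2,\ |\eta|\le B+1\},\qquad W=\{|\sigma|\le1/5,\ |\eta|\le B+1\}.
\]
With $\theta=\theta(\sigma)$ and $N=1+\eps^2\theta(1+\theta)$, define the metrics
\[
\hm'=N^2du^2+(1+\theta)\cosh^2u\,(dv+\eps\theta\,du)^2,\qquad \tilde\hm=\hm+\chi(\eta)(\hm'-\hm).
\]
Let $p$ and $q$ be the points with $(u,v)=(u_0+\ell,0)$ and $(u,v)=(u_0,\eps\ell)$. Regarding $N$ as a function of $u$, put
\[
D(u)=\int_u^{u_0+\ell}N,\qquad L=D(u_0)=(1+C_1\eps^2)\ell .
\]

\begin{lemma}\label{obstacle}
\begin{itemize}
\item[(i)] $\tilde\hm\ge\hm$, with equality outside a compact subset of the interior of $W$.
\item[(ii)] On $W$, the matrices $(\Gamma^\sigma_{ij})$ and $(\Gamma^\eta_{ij})$ of Christoffel symbols of $\tilde\hm$ in the coordinates $(\sigma,\eta)$ have norms at most $C_2\eps^2$ and $C_2$, respectively, where $C_2$ depends only on $\theta$ and $\chi$.
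\item[(iii)] There is a curve in $Q$ from $p$ to $q$, of $\tilde\hm$-length $L$, along which $X$ decreases.
\item[(iv)] Every curve from $p$ to a point $y$ has $\tilde\hm$-length at least $D(u(y))$. If $u(y)=u_0$ and equality holds, then $y=q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Completing the square gives
\[
(1+\theta)(dv+\eps\theta\,du)^2-dv^2\ge-\eps^2\theta(1+\theta)\,du^2 .
\]
Also $N^2-1\ge2\eps^2\theta(1+\theta)$, and $\cosh^2u\le2$ where $\theta\neq0$. So $\hm'\ge\hm$, with equality where $\theta=0$.

(ii) On $W$ we have $\ell^{-2}\tilde\hm=d\sigma^2+\eps^2G$, where $G\ge d\eta^2$ by (i). The coefficients of $G$ are bounded in $C^1$ in terms of $\theta$ and $\chi$. So the Christoffel symbols of the first kind of $\ell^{-2}\tilde\hm$ are $O(\eps^2)$, and its determinant is at least $\eps^2$. The $\sigma\sigma$ and $\sigma\eta$ entries of its inverse are then $O(1)$, and the $\eta\eta$ entry is $O(\eps^{-2})$. The bounds follow.

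(iii) Let $u$ decrease from $u_0+\ell$ to $u_0$ with $dv=-\eps\theta\,du$. Then $\eta$ increases from $0$ to $1$, so $\tilde\hm=\hm'$ along the curve and its length is $L$. By \eqref{fermi}, $X$ decreases.

(iv) Suppose that the curve avoids the set $\{|\sigma|\le1/5,\ |\eta|>B\}$. Then $\tilde\hm=\hm'\ge N^2du^2$ along it. This gives the bound, and equality forces $dv=-\eps\theta\,du$, hence $y=q$ when $u(y)=u_0$.

Otherwise the curve passes through a point $y'$ with $0\le u(p)-u(y')\le\ell$ and $|v(y')|>B\eps\ell$. Since $\tilde\hm\ge du^2+dv^2$ and $B\eps\le1$, its length is at least
\[
\sqrt{(u(p)-u(y'))^2+B^2\eps^2\ell^2}+u(y')-u(y)\ge u(p)-u(y)+\tfrac13B^2\eps^2\ell .
\]
This is strictly larger than $u(p)-u(y)+C_1\eps^2\ell\ge D(u(y))$.
\end{proof}

We now fix the data that will keep the objective function convex on the obstacles. Let
\[
\kappa(s)=\frac s2+\frac14\sqrt{s^2+\frac14}.
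\]
Then $0<\kappa'<1$, $\kappa''>0$, $\kappa(s)\le s_++1/8$, and
\begin{equation}\label{kappa}
\kappa(s)\ge s_+\quad\text{if }|s|\le\tfrac14,\qquad\kappa(s)\le s_+-\tfrac1{20}\quad\text{if }|s|\ge\tfrac9{20}.
\end{equation}
Fix a smooth convex function $\zeta$ that vanishes on $(-\infty,-B-2]$, has bounded derivative, and satisfies $\zeta'(s)=e^{(1+6C_2)(s+B+1)}$ for $|s|\le B+1$. With $C_3=\sup\zeta'$ we have
\begin{equation}\label{zeta}
0\le\zeta(s)\le C_3(B+2+s_+),\qquad \zeta''\ge1+C_2(5+\zeta')\ \text{ on }[-B-1,B+1].
\end{equation}
Then fix $\Lambda$ so large that
\begin{equation}\label{Lambda}
\begin{gathered}
\Lambda\ge B^2,\qquad\Lambda\ge10\max\theta(1+\theta),\qquad\Lambda\ge180\,C_3(B+2),\\
\Lambda\kappa''\ge1+C_2(5+C_3)\ \text{ on }[-1/5,1/5].
\end{gathered}
\end{equation}
One more parameter, $\beta>0$, is chosen last. It will be subject to finitely many smallness conditions, which depend only on the data fixed so far.

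\subsection{The sequence}

Since $\sum\alpha_k^2=+\infty$, there are $a_k>0$ with
\[
\sum a_k^2=\beta^2,\qquad\sum\alpha_ka_k=+\infty .
\]
For instance, by the Abel--Dini theorem, one can take a multiple of $\alpha_k/\sum_{j\le k}\alpha_j^2$. Define
\[
b_k=\Big(\sum_{j\ge k}\frac{a_j^2}{T_j^2}\Big)^{1/2},\qquad\delta_k=\frac{b_k-b_{k+1}}3,\qquad\gamma_k=b_{k+1}+\delta_k,\qquad\eps_k=\Big(\frac{\delta_k}{\Lambda\gamma_k}\Big)^{1/2},
\]
and $V_k=\sum_{j>k}t_j\gamma_j^2$. Note that $\gamma_k+2\delta_k=b_k$ and $\Lambda\eps_k^2\le1$.

\begin{lemma}\label{numbers}
\begin{itemize}
\item[(i)] $\gamma_k-\gamma_i\ge\delta_k+2\delta_i$ for $i>k$, and $\Lambda\gamma_k\eps_k\eps_i\le2|\gamma_k-\gamma_i|$ for $i\ne k$.
\item[(ii)] $t_k\gamma_k\le\beta$, $V_k\le\beta\gamma_k$ and $\sum_kt_kV_{k-1}\le\beta^2$.
\item[(iii)] $\sum_kt_k\gamma_k\eps_k=+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first inequality is $b_{k+1}\ge b_i$. It shows that $\delta_k,\delta_i\le|\gamma_k-\gamma_i|$ for $i\ne k$. Since $\delta_i\le\gamma_i$,
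\[
(\Lambda\gamma_k\eps_k\eps_i)^2=\delta_k\,\frac{\delta_i\gamma_k}{\gamma_i}\le\delta_k\big(\delta_i+|\gamma_k-\gamma_i|\big)\le2|\gamma_k-\gamma_i|^2 .
\]

(ii) First, $t_k\gamma_k\le T_kb_k\le\beta$. Using $\gamma_j\le b_j$ and exchanging the order of summation, we get $V_k\le\sum_{i>k}a_i^2/T_i$. By the Cauchy--Schwarz inequality this is at most $\beta b_{k+1}$. A second exchange gives $\sum_kt_kV_{k-1}\le\sum_ia_i^2$.

(iii) We have $9\gamma_k\delta_k\ge b_k^2-b_{k+1}^2=a_k^2/T_k^2$. Hence $t_k\gamma_k\eps_k\ge\alpha_ka_k/(3\sqrt\Lambda)$.
\end{proof}

Next we choose the values $F_k$ that the function will take at the iterates.

\begin{lemma}\label{values}
For small $\beta$ there are a strictly decreasing sequence $F_k\in(0,2V_k]$, $k\ge0$, and numbers $u_k,\ell_k\in(0,2\beta]$, $k\ge1$, such that
\begin{equation}\label{recursion}
\begin{gathered}
F_k=\gamma_k\sinh u_k,\qquad(1+C_1\eps_k^2)\,\ell_k=t_k\gamma_k\cosh u_k,\\
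F_{k-1}=\gamma_k\sinh(u_k+\ell_k)+\delta_k\ell_k/2 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Given $F_k\in[0,2V_k]$, the first two equations determine $u_k$ and $\ell_k$, and both are at most $2\beta$ by Lemma \ref{numbers}(ii). The third defines $F_{k-1}=\Phi_k(F_k)$. The map $\Phi_k$ is continuous and increasing, and
\[
F<\Phi_k(F)\le F+t_k\gamma_k^2\cosh(2\beta)\big(\cosh(4\beta)+\tfrac12\big)\le F+2t_k\gamma_k^2 .
\]
So $\Phi_k$ maps $[0,2V_k]$ into $(0,2V_{k-1}]$. The numbers $\Phi_{k+1}\circ\dots\circ\Phi_n(0)$ increase with $n$, and their limits $F_k$ have the required properties.
\end{proof}

We define points $x^k=(X_k,Y_k)\in\mathbb H$, starting from $x^0=(0,1)$. Given $x^{k-1}$, put
\[
\bar u_k=u_k+\ell_k,\qquad c_k=X_{k-1}-Y_{k-1}\sinh\bar u_k,\qquad\rho_k=Y_{k-1}\cosh\bar u_k,\qquad h_k=Y_{k-1}\ell_k .
\]
The \emph{$k$-th obstacle} is the one with parameters $(c,\rho,u_0,\ell,\eps)=(c_k,\rho_k,u_k,\ell_k,\eps_k)$. We denote its rectangles, metric and length by $Q_k$, $W_k$, $\tilde\hm_k$ and $L_k$. Its point $p$ is $x^{k-1}$, and we let $x^k$ be its point $q$. By \eqref{recursion}, $L_k=t_k\gamma_k\cosh u_k$ and $\ell_k\ge t_k\gamma_k/2$.

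From \eqref{fermi} and \eqref{recursion},
\[
\log\frac{Y_k}{Y_{k-1}}=-\eps_k\ell_k+\log\frac{\cosh\bar u_k}{\cosh u_k}\le-\eps_k\ell_k+\ell_k\tanh\bar u_k\le-\frac12t_k\gamma_k\eps_k+t_kF_{k-1}.
\]
By Lemma \ref{numbers}, the negative terms on the right have an infinite sum, while $\sum t_kF_{k-1}\le2\beta^2$. So, for small $\beta$,
\begin{equation}\label{drift}
Y_k\to0,\qquad\rho_k\to0,\qquad\rho_i\le2\rho_k\ \ (i\ge k),\qquad h_k\le\rho_k\ell_k\le2h_k .
\end{equation}

\subsection{The pieces of the objective function}

On $\mathbb H$ define
\[
P_k=\rho_k^2-(X-c_k)^2-Y^2,\qquad\hat\sigma_k=\frac{X-X_{k-1}}{h_k}+\frac12,\qquad\hat\eta_k=\frac{P_k}{2\rho_k^2\eps_k\ell_k}.
\]
All three are affine functions of $(X,X^2+Y^2)$. In the coordinates of the $k$-th obstacle,
\[
\hat\sigma_k=\frac{\cosh\bar u_k}{\ell_k}(e^{-v}\tanh u-\tanh\bar u_k)+\frac12,\qquad\hat\eta_k=\frac{1-e^{-2v}}{2\eps_k\ell_k}\le\eta,\qquad\frac{Y_{k-1}}Y=\frac{e^v\cosh u}{\cosh\bar u_k}.
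\]
On $Q_k$ we have $0<u\le4\beta$, and $\ell_k\le2\beta$, $\eps_k\le1$. Hence, as $\beta\to0$, these three functions of $(\sigma,\eta)$ tend in $C^2(Q_k)$ to $\sigma$, $\eta$ and $1$, uniformly in $k$. We may therefore assume that
\begin{equation}\label{close}
|\hat\sigma_k-\sigma|\le\tfrac1{20},\qquad\rho_k/2\le Y<2\rho_k\qquad\text{on }Q_k,
\end{equation}
and that
\begin{equation}\label{K}
K_k:=\frac{Y_{k-1}}Y\big(\Lambda\kappa(\hat\sigma_k)+\zeta(\hat\eta_k)\big)=\Lambda\kappa(\sigma)+\zeta(\eta)+R_k,
\end{equation}
where the gradient and the Hessian matrix of $R_k$ in $(\sigma,\eta)$ have norm at most $1$ on $Q_k$.

By \eqref{close}, $|\hat\sigma_k|\le1/4$ on $W_k$, while $\hat\sigma_k(x^{k-1})=1/2$ and $\hat\sigma_k(x^k)\le-9/20$. Thus
\begin{equation}\label{slab}
X_k+h_k/5\le X\le X_{k-1}-h_k/5\qquad\text{on }W_k .
\end{equation}
In particular the sets $W_k$ are pairwise disjoint. Now define
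\begin{align*}
\psi_k&=\gamma_k(X-c_k)+\delta_kh_k(\hat\sigma_k)_+,\\
\Psi_k&=\gamma_k(X-c_k)+\delta_kh_k\big(\kappa(\hat\sigma_k)+\zeta(\hat\eta_k)/\Lambda\big),\\
\Theta_k&=\max\{0,\ \gamma_k(X-c_k),\ \Psi_k\}.
\end{align*}
The function $\psi_k$ depends only on $X$, and its slopes are $\gamma_k$ and $\gamma_k+\delta_k$. By \eqref{recursion}, $\psi_k(X_k)=Y_kF_k$ and $\psi_k(X_{k-1})=Y_{k-1}F_{k-1}$. So the restrictions of the $\psi_k$ to the intervals $[X_k,X_{k-1}]$ fit together into a positive continuous function $\phi$ on $(\inf_kX_k,0]$. By Lemma \ref{numbers}(i), $\phi$ is convex, and hence $\psi_k\le\phi$ on this interval.

We also note that $c_{k+1}\le c_k$. Indeed, $\gamma_k(X-c_k)\le\gamma_{k+1}(X-c_{k+1})$ holds at $X=X_{k+1}$, where the right side equals $\phi$. Since $\gamma_k>\gamma_{k+1}$, it also holds at $X=c_{k+1}<X_{k+1}$.

The next lemma says that different pieces do not interfere with each other.

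\begin{lemma}\label{order}
On $W_k$ we have $\Theta_k=\Psi_k\ge\phi$. On every $W_j$ with $j\ne k$, and at every point $x^j$, we have $\Theta_k\le\phi$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{kappa}. For the second it is enough to prove $\Psi_k(x)\le\phi(X)$ at each point $x=(X,Y)$ in question. There are three cases:
\begin{itemize}
\item[(a)] $x\in\{x^{k-1},x^k\}$, and we put $I=\emptyset$;
\item[(b)] $x\in W_j\cup\{x^j\}$ with $j>k$, and we put $I=\{k+1,\dots,j\}$;
\item[(c)] $x\in W_j\cup\{x^{j-1}\}$ with $j<k$, and we put $I=\{j,\dots,k-1\}$.
\end{itemize}
Let $\Sigma=\delta_kh_k+\sum_{i\in I}|\gamma_k-\gamma_i|h_i$.

The function $\phi-\psi_k$ vanishes on $[X_k,X_{k-1}]$ and grows as we move away from this interval. On $[X_i,X_{i-1}]$ it grows at a rate of at least $|\gamma_k-\gamma_i|/2$, by Lemma \ref{numbers}(i). For each $i\in I$, we cross a part of $[X_i,X_{i-1}]$ of length at least $h_i/5$ before reaching $X$, by \eqref{slab}. Moreover $|\hat\sigma_k(x)|\ge9/20$. Together with \eqref{kappa}, this gives
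\begin{equation}\label{gap}
\phi(X)-\Psi_k(x)\ge\frac\Sigma{20}-\frac{\delta_kh_k}\Lambda\,\zeta(\hat\eta_k(x)).
\end{equation}

We claim that
\begin{equation}\label{Pbound}
P_k(x)\le8(B+1)\rho_k\sum_{i\in I\cup\{k\}}\eps_ih_i .
\end{equation}
On $Q_i$ we have $\hat\eta_i\le B+1$, so $P_i\le4(B+1)\rho_i\eps_ih_i$ by \eqref{drift}. This settles case (a). For the other cases, observe that $P_i-P_{i+1}$ is an affine function of $X$ alone, with slope $2(c_i-c_{i+1})\ge0$. Since $P_{i+1}(x^i)=0$, its value at $X_i$ is $P_i(x^i)\ge0$.

In case (b), $X\le X_i$ for $k\le i<j$, and so $P_k(x)\le P_j(x)+\sum_{i=k}^{j-1}P_i(x^i)$. As $\rho_i\le2\rho_k$ for $i\ge k$, \eqref{Pbound} follows.

In case (c), $X\ge X_i$ for $j\le i<k$, and so $P_k(x)\le P_j(x)$. We may assume that $P_k(x)>0$. Then $Y<\rho_k$, and \eqref{close} gives $\rho_j\le2Y<2\rho_k$. Again \eqref{Pbound} follows.

Since $\delta_k=\Lambda\gamma_k\eps_k^2$ and $h_k\le\rho_k\ell_k$, we have on all of $\mathbb H$
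\begin{equation}\label{tilt}
\delta_kh_k(\hat\eta_k)_+\le\Lambda\gamma_k\eps_k\frac{(P_k)_+}{2\rho_k}.
\end{equation}
At $x$ the right side is at most $8(B+1)\Sigma$, by \eqref{Pbound} and Lemma \ref{numbers}(i). By \eqref{zeta}, then, $\delta_kh_k\zeta(\hat\eta_k(x))\le9C_3(B+2)\Sigma$. So the right side of \eqref{gap} is nonnegative by \eqref{Lambda}.
\end{proof}

\subsection{The surface and the objective function}

It may happen that $X_k\to-\infty$, and then $\sup_k\Theta_k/Y$ has no zero in $\mathbb H$. We therefore bring $X=-\infty$ to a finite distance, leaving the metric unchanged on the sets
\[
H_k=\{X>c_k-2\rho_k,\ 0<Y<2\rho_k\}.
\]
For small $\beta$, the set $H_k$ contains $Q_k$ and the closed hyperbolic ball of radius $3\beta$ about $x^{k-1}$.

Put $r=-\log Y$, so that $\hm=dr^2+e^{2r}dX^2$. By \eqref{drift}, the nonincreasing function
\[
X\mapsto\inf\{-\log(2\rho_k):c_k-2\rho_k<X\}
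\]
is bounded below and tends to $+\infty$ as $X\to-\infty$. Choose a smooth function $r_*:\R\to\R$ below it with the same limit at $-\infty$.

Choose also a smooth convex function $\omega$ with $0\le\omega(s)\le e^s$, equal to $e^s$ for $s\ge0$ and to $0$ near $-\infty$. To obtain one, cut off the second derivative of $e^s$ on $s<0$, take the positive part of the resulting function, and round its corner. With $\mu=e^X/(1+e^X)$, let
\[
m(r,X)=\mu e^r+(1-\mu)\,e^{r_*(X)}\omega(r-r_*(X)),\qquad\gm_0=dr^2+m^2dX^2 .
\]
Then $\mu e^r\le m\le e^r$, $m_r\ge0$ and $m_{rr}\ge0$. On every $H_k$ we have $m=e^r$, that is, $\gm_0=\hm$.

In the coordinate $\xi=\log(1+e^X)>0$ we have
\[
\gm_0=dr^2+(m/\mu)^2d\xi^2\ge dr^2+e^{2r}d\xi^2 .
\]
Equality holds near each point of the line $\xi=0$, because $r_*(X)\to+\infty$ there. We extend $\gm_0$ by $dr^2+e^{2r}d\xi^2$ to $\xi\le0$, and obtain a smooth metric on the $(\xi,r)$-plane $M=\R^2$. It dominates a hyperbolic metric, so it is complete. Its curvature is $-m_{rr}/m$ or $-1$. Thus $(M,\gm_0)$ is a Hadamard surface. We denote its distance by $d_0$, and we identify $\mathbb H$ with $\{\xi>0\}$.

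For a set $J$ of indices, let $\gm_J$ be equal to $\tilde\hm_k$ on $W_k$ for $k\in J$, and to $\gm_0$ elsewhere. The family $\{W_k\}$ is locally finite, because $\rho_k\to0$. By Lemma \ref{obstacle}(i), $\gm_J$ is smooth and $\gm_J\ge\gm_0$, so $\gm_J$ is complete. Its distance $d_J$ satisfies
\begin{equation}\label{escape}
d_J(x^k,x^0)\ge d_0(x^k,x^0)\ge|\log Y_k|\to+\infty .
\end{equation}

We now transfer the pieces to $M$. Let $\phi_k(X)$ be the function obtained from $\Theta_k$ by deleting the term with $\zeta$. It is convex, and by \eqref{kappa} it vanishes for $X\le c_k$. For small $\beta$ we have $\hat\eta_k\le-B-2$, and hence $\Theta_k=\phi_k$, outside the half-disc
\[
\{(X-c_k)^2+Y^2\le2\rho_k^2\}\subset H_k .
\]
Define
\[
f_k=\int_{-\infty}^Xm(r,s)\phi_k'(s)\,ds+\frac{\Theta_k-\phi_k}Y\quad\text{on }\{\xi>0\},\qquad f_k=0\quad\text{on }\{\xi\le0\}.
\]
On $H_k$ we have $f_k=\Theta_k/Y$, which is convex by Lemma \ref{families}(i). Outside the half-disc, $f_k$ is convex by Lemma \ref{families}(ii), and it vanishes near $\{\xi\le0\}$. So $f_k$ is $\gm_0$-convex on $M$. Since $m\le e^r$, we also have $0\le f_k\le\Theta_k/Y$ on $\mathbb H$. The objective function is
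\[
f=\sup_kf_k .
\]
It is finite. Indeed, $\psi_k\le F_0+b_1X_+$, and $\Psi_k-\psi_k$ is bounded above uniformly in $k$, by \eqref{zeta}, \eqref{drift}, \eqref{tilt} and $P_k\le\rho_k^2$. Thus $f$ is $\gm_0$-convex and nonnegative, and it attains the value $0$ on $\{\xi\le0\}$. By Lemma \ref{order}, for $k\ge1$ and in the coordinates of the $k$-th obstacle,
\begin{equation}\label{fprops}
f\ge\gamma_k(\sinh u)_+\ \text{ on }H_k,\qquad f(x^k)=F_k,\qquad f=\Psi_k/Y\ \text{ on }W_k .
\end{equation}

\begin{lemma}\label{convex}
A finite $\gm_0$-convex function that coincides with $f$ on $W_k$ for every $k\in J$ is $\gm_J$-convex.
\end{lemma}

\begin{proof}
Convexity is local. By Lemma \ref{obstacle}(i) it suffices to show that the $\tilde\hm_k$-Hessian of $f$ is nonnegative in the interior of $W_k$. There, by \eqref{fprops} and \eqref{K},
\[
\frac f{\gamma_k\ell_k}=\frac{\sinh u}{\ell_k}+\eps_k^2K_k .
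\]
The first term is a convex function of $\sigma$ alone. The derivatives of the sum with respect to $\sigma$ and $\eta$ are bounded in absolute value by $\cosh u+\eps_k^2(\Lambda+1)\le4$ and by $\eps_k^2(\zeta'(\eta)+1)$. Lemma \ref{obstacle}(ii) therefore gives
\[
\frac{\Hess f}{\gamma_k\ell_k\eps_k^2}\ge\Lambda\kappa''(\sigma)\,d\sigma^2+\zeta''(\eta)\,d\eta^2-\big(1+C_2(5+\zeta'(\eta))\big)(d\sigma^2+d\eta^2).
\]
The right side is nonnegative by \eqref{zeta} and \eqref{Lambda}.
\end{proof}

\begin{lemma}\label{isprox}
Let $k\in J$, and let $\hat f\ge f$ be a function with $\hat f(x^k)=F_k$. Then $x^k$ is the unique minimizer of $\hat f+d_J^2(\cdot,x^{k-1})/(2t_k)$.
\end{lemma}

\begin{proof}
We use the notation of the $k$-th obstacle. The curve in Lemma \ref{obstacle}(iii) lies in $Q_k\cap\{X_k\le X\le X_{k-1}\}$, so by \eqref{slab} it meets no other $W_j$. Hence the objective at $x^k$ is at most $F_k+L_k^2/(2t_k)$.

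Let $y$ be any point at which the objective is at most this number. We show that $y=x^k$. Since $\hat f\ge0$, Lemmas \ref{numbers}(ii) and \ref{values} give
\[
d_J^2(y,x^{k-1})\le2t_kF_k+L_k^2\le8\beta^2 .
\]
So a minimal geodesic from $x^{k-1}$ to $y$ stays in $H_k$, where $\gm_J\ge\tilde\hm_k$. By Lemma \ref{obstacle}(iv) and \eqref{fprops}, the objective at $y$ is at least $\Omega(u(y))$, where
\[
\Omega(u)=\gamma_k(\sinh u)_++\frac{D(u)_+^2}{2t_k},\qquad\Omega(u_k)=F_k+\frac{L_k^2}{2t_k}.
\]

The function $\Omega$ decreases for $u\le0$ and increases for $u\ge\bar u_k$. In between,
\[
t_k\Omega'(u)=t_k\gamma_k\cosh u-N(u)D(u).
\]
Recall that $t_k\gamma_k\cosh u_k=L_k$. For $0<u<u_k$ we have $N=1$ and $D>L_k$, so $\Omega'<0$. For $u_k<u<\bar u_k$ we claim that $ND<L_k$, so that $\Omega'>0$. This is clear where $N=1$. Elsewhere $\sigma\ge-1/5$, and $N\le11/10$ by \eqref{Lambda}, so
\[
ND\le(11/10)^2(7/10)\,\ell_k<L_k .
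\]

Thus $u_k$ is the unique minimizer of $\Omega$. It follows that $u(y)=u_k$ and $d_J(y,x^{k-1})=L_k$. The equality case of Lemma \ref{obstacle}(iv) gives $y=x^k$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{negative}}
(i) Take $J=\mathbb N$. By Lemma \ref{convex}, $f$ is $\gm_J$-convex, and it has minimizers. By Lemma \ref{isprox}, $\{x^k\}$ is the only sequence that \eqref{prox} generates from $x^0$. It escapes to infinity by \eqref{escape}.

(ii) Fix $z$ with $f(z)=0$. For an index $n$ let $J=\{1,\dots,n\}$ and $d_*=d_0(x^n,z)$. For $n'>n$ put
\[
\nu=\frac{d_*}{2T_{n'}},\qquad\hat f=\max\big\{f,\ F_n+\nu\,(d_0(\cdot,z)-d_*)\big\}.
\]
This function is $\gm_0$-convex, and $\hat f(x^n)=F_n$. By \eqref{fprops}, $f>F_n$ on the compact set formed by $W_1,\dots,W_n$ and $x^1,\dots,x^{n-1}$.

The hypothesis $\sum\alpha_k^2=+\infty$ implies $T_k\to+\infty$. So we can take $n'$ so large that $\hat f=f$ on this compact set and $\nu d_*<F_n$. Then $z$ is the unique minimizer of $\hat f$, with value $F_n-\nu d_*$. By Lemmas \ref{convex} and \ref{isprox}, $\hat f$ is $\gm_J$-convex and $x^1,\dots,x^n$ are its first proximal iterates.

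Continue the method for $\hat f$ and $\gm_J$. Let $y$ be the iterate of index $n'$, and let $\Delta=F_n-\hat f(y)\ge0$. By {\bf H1} (Lemma \ref{proxH}) and the Cauchy--Schwarz inequality, $d_J^2(x^n,y)\le T_{n'}\Delta$. By the definition of $\hat f$, $\Delta\le\nu\,d_0(x^n,y)$. Hence $\Delta\le\nu^2T_{n'}$, and
\[
\hat f(y)-\min\hat f\ge\nu d_*-\nu^2T_{n'}=\frac{d_*^2}{4T_{n'}} .
\]
As $n\to+\infty$, we have $d_*\to+\infty$ by \eqref{escape}, whereas $d_J(x^0,z)\le d_{\mathbb N}(x^0,z)$ stays bounded. So \eqref{guler} fails for large $n$. \qed

\subsection{The characterization}

\begin{theorem}\label{main}
Let $t_k>0$ with $T_k\to+\infty$. Let $M$ range over all complete Riemannian manifolds, and $f$ over all proper lower semicontinuous convex functions on $M$ that have a minimizer. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_k(t_k/T_k)^2<+\infty$.
\item[(ii)] Every sequence generated by \eqref{prox} converges to a minimizer.
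\item[(iii)] Every sequence generated by \eqref{prox} is bounded.
\item[(iv)] There is a constant $C$, depending only on the stepsizes, such that every sequence generated by \eqref{prox} satisfies \eqref{guler}.
\end{itemize}
The equivalence remains true if $M$ ranges only over surfaces diffeomorphic to $\R^2$ and $f$ only over finite functions.
\end{theorem}

\begin{proof}
Theorem \ref{positive} shows that (i) implies (ii) and (iv), and (ii) implies (iii). If (i) fails, then (iii) and (iv) fail by Theorem \ref{negative}.
\end{proof}

\begin{remark}
The assumption $T_k\to+\infty$ is itself necessary for (ii). For $f(x)=x^2/2$ on $\R$ we have $x^k=x^0\prod_{j\le k}(1+t_j)^{-1}$, which does not tend to $0$ when $x^0\ne0$ and $\sum t_j<+\infty$.
\end{remark}

\section{Conclusion}

The theorem of Ferreira and Oliveira extends to all complete Riemannian manifolds exactly for the stepsizes with $\sum\alpha_k=+\infty$ and $\sum\alpha_k^2<+\infty$. The same condition governs G\"uler's estimate, so Problems 1 and 2 are both answered. The divergent examples use nonsmooth functions, and we claim no curvature bounds for the surfaces that carry them. We have not determined whether the condition can be weakened under a prescribed curvature bound.

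\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Bac} M. Ba\v c\'ak, The proximal point algorithm in metric spaces, \emph{Israel J. Math.} 194 (2013), 689--701.

\bibitem{BCO} G. C. Bento, J. X. da Cruz Neto, P. R. Oliveira, Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds, arXiv:1103.4828, 2011.

\bibitem{BCO2} G. C. Bento, J. X. da Cruz Neto, P. R. Oliveira, A new approach to the proximal point method: convergence on general Riemannian manifolds, \emph{J. Optim. Theory Appl.} 168 (2016), 743--755.

\bibitem{BL} H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.

\bibitem{dC} M. P. do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, 1992.

\bibitem{EN} R. Esp\'inola, A. Nicolae, Proximal minimization in CAT($\kappa$) spaces, \emph{J. Nonlinear Convex Anal.} 17 (2016), 2329--2338.

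\bibitem{FO} O. P. Ferreira, P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, \emph{Optimization} 51 (2002), 257--270.

\bibitem{Gul} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{Ken} W. S. Kendall, Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence, \emph{Proc. London Math. Soc.} 61 (1990), 371--406.

\bibitem{LLM} C. Li, G. L\'opez, V. Mart\'in-M\'arquez, Monotone vector fields and the proximal point algorithm on Hadamard manifolds, \emph{J. London Math. Soc.} 79 (2009), 663--683.

\bibitem{LWWY} C. Li, X. Wang, J. Wang, J.-C. Yao, Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass, arXiv:1910.02280, 2019.

\bibitem{LSV} M. S. Louzeiro, R. Serra, S. Vieira, Inexact proximal method on Hadamard manifolds, arXiv:2611.26873, 2026.

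\bibitem{MRP} D. Mart\'inez-Rubio, C. Roux, S. Pokutta, Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point, arXiv:2403.10429, 2024.

\bibitem{MS} M. Muratori, G. Savar\'e, Gradient flows and Evolution Variational Inequalities in metric spaces. I: structural properties, \emph{J. Funct. Anal.} 278 (2020), 108347.

\bibitem{OP} S. Ohta, M. P\'alfia, Discrete-time gradient flows and law of large numbers in Alexandrov spaces, \emph{Calc. Var. Partial Differential Equations} 54 (2015), 1591--1610.

\bibitem{RM} H. Robbins, S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\end{thebibliography}

\end{document}
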